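# Integer Flow with Multipliers

Claude

*Autonomous unpublished manuscript*

## — Nearly Tight Congestion Bounds for Unit Gain Networks of Small Capacity Depth —

**Abstract**

Deciding whether a network with multipliers 1 and 2 has a valid integer flow is NP-complete. We ask by which factor the capacities must be exceeded if all supplies are to be shipped and all inner node balances are to hold exactly. This factor is the congestion. We consider networks with $m$ arcs, positive integral multipliers and nonnegative costs that have a valid integer flow.

For networks in which every cycle has unit gain and every path has at most $D$ capacitated arcs, we give a randomized quasi-polynomial algorithm with congestion $O(\log m\cdot\log(D+1))$. This is nearly best possible for small $D$. Already for $D=1$ and multipliers 1 and 2, every constant congestion is NP-hard to achieve, and congestion $o(\log m/\log\log m)$ is impossible in quasi-polynomial time unless NP has randomized algorithms with running time $2^{n^\beta}$ for every $\beta>0$. Without the restrictions on cycles and paths we obtain congestion $O(\log^2m/\log\log m)$ in deterministic quasi-polynomial time. Both algorithms accept numbers in binary and stay within $1+\varepsilon$ times the optimal cost, for any fixed $\varepsilon>0$.

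## 1 Introduction

A *network* is a digraph $N=(V,A)$ with $m$ arcs, no isolated nodes, and a set $T\subseteq V$ of sinks, which have no outgoing arcs. Every other node $v$ has a supply $b(v)\in\mathbb Z_{\ge0}$ and is a *source* if $b(v)>0$. Every arc $a$ has a multiplier $\mu_a\in\mathbb Z_{\ge1}$, a cost $c_a\in\mathbb Z_{\ge0}$ and a capacity $u_a\in\mathbb Z_{\ge1}\cup\{\infty\}$. A unit that enters $a$ leaves it as $\mu_a$ units. For $f:A\to\mathbb Z_{\ge0}$ we consider two conditions.

- Node balance constraint:
$$\forall v\in V\setminus T:\quad \partial f(v):=\sum_{a=(v,w)}f_a-\sum_{a=(w,v)}\mu_af_a=b(v).$$
- Capacity constraint:
$$\forall a\in A:\quad f_a\le u_a.$$

We call $f$ a *flow* if it satisfies the first condition and *valid* if it satisfies both. Flows are thus always integral. The *congestion* of $f$ is $\max_a f_a/u_a$, and OPT is the least cost $c(f)=\sum_a c_af_a$ of a valid flow. A demand is expressed as the capacity of an arc into a sink. We write $C$ for the set of arcs with finite capacity.

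Sahni [14] proved that integer flow with multipliers is NP-complete. Beygang, Engels, Krumke, Schrader and Zeck [5] met the multipliers 1 and 2 in railway disposition and showed that this case remains hard. They then looked for acceptable integer solutions, using a successive shortest path (SSP) algorithm and a rounding heuristic that may oversaturate demands. Their rounding depends on halfintegrality, which is lost when a unit can be doubled repeatedly. We study how much oversaturation is needed in that case.

The halfintegrality proof in [5] starts from the fact that all cycles have unit gain. We keep this property and drop the bound on the path multipliers.

**Definition 1** *A network has* unit gain *if there are numbers $\sigma(v)>0$ with $\sigma(v)=\mu_a\sigma(w)$ for every arc $a=(v,w)$. Its* capacity depth *is the largest number of arcs of $C$ on a simple directed path.*

Equivalently, the multipliers along every cycle have product 1, where an arc traversed backwards contributes $1/\mu_a$. One may think of $\sigma(v)$ as the volume of a unit at $v$. The simple disposition networks of [5, Section 4], with the supplies placed at their supply nodes, have unit gain and capacity depth 1.

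The closest earlier result is due to Bamas, Li and Rohwedder [3, Theorem 1.3]. If $f$ is an optimal valid flow and $n=|V|$, they obtain cost at most OPT and congestion $O((n\|f\|_1)^{\eta}\eta^{-2}\log n)$ in time $(n\|f\|_1)^{O(1/\eta)}$. They remark that a factor $1/\eta$ can usually be saved at the expense of a factor $1+\varepsilon$ in cost. The best congestion obtained in this way is $O(\log(n\|f\|_1)\log n)$. This is $O(\log^2n)$ for polynomially bounded flows, but $\|f\|_1$ can be exponential even with multipliers 1 and 2.

Our main result is that, in quasi-polynomial time and under the assumption of Theorem 1, the achievable congestion for unit gain networks of constant capacity depth lies between
$$\Omega(\log m/\log\log m)\qquad\text{and}\qquad O(\log m).$$
For polylogarithmic capacity depth it is still $(\log m)^{1+o(1)}$. The second logarithm disappears because the units leaving a multiplier arc are interchangeable. Each of them can be compared with the best continuation in an optimal solution. This bounds the price of *every* path we use, whereas the usual argument bounds only the total price.

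The lower bound separates our problem from the related max-min degree arborescence problem [4]. There a node may give up a fraction of its children, and a constant factor is attainable in quasi-polynomial time [12].

Section 2 proves the lower bound. Section 3 describes optimal solutions as forests. Sections 4 and 5 give the algorithm for unit gain networks, first for one source and then for many. Section 6 treats arbitrary networks, with congestion $O(\log^2m/\log\log m)$ independent of $\|f\|_1$. For arbitrary networks a logarithmic gap remains open. Unlike [3], we give no polynomial-time tradeoff, and we lose a factor $1+\varepsilon$ in cost.

## 2 Complexity

We compose a gap instance of exact cover with itself. The idea that a critical branching process survives $H$ levels with probability only $O(1/H)$ comes from the lower bounds for group Steiner tree [9, 10], see also [8]. Here we must also deal with flows that put many units on one node. We avoid randomness in the reduction by recycling seeds, in the spirit of [11].

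Petrank [13] proved that, for some $\gamma_0>0$, the following problem is NP-hard. Given a three-dimensional matching instance in which each element lies in at most three triples, decide whether there is a perfect matching or every matching misses a $\gamma_0$ fraction of the elements.

Add disjoint new triples until each of the three parts has size $K$, a power of two. This at most halves the gap. Then duplicate every element of the third part. With $\gamma=\gamma_0/26$ we obtain the hardness of:

> **[GapCover]** Given is a family $\mathcal S$ of 4-element subsets of a set $\Omega$ with $|\Omega|=4K$, where $K$ is a power of two and each element lies in at most three sets. Distinguish between
>
> YES: some $K$ sets partition $\Omega$;
>
> NO: for every subfamily, at least $\gamma|\Omega|$ elements are not covered exactly once.

To check the NO case, suppose a subfamily has fewer than $\gamma|\Omega|$ such elements. Discard all sets containing one of them. The remaining sets are disjoint and cover more than $(1-13\gamma)|\Omega|$ elements, which contradicts the gap $\gamma_0/2$.

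We also use small-bias sets [1]. For all $\ell$ and $k$ one can construct, in time polynomial in $\ell$ and $2^k$, a multiset $B\subseteq\mathbb F_2^\ell$ of size $4^k$ on which every nontrivial character has mean at most $\eta=\ell/2^k$ in absolute value. Let $Z,Z'\subseteq\mathbb F_2^\ell$ have densities $q,q'$, and let $y\in\mathbb F_2^\ell$ and $b,b'\in B$ be uniform and independent. Fourier expansion and Parseval's identity give
$$\Pr[\,y+b\in Z,\ y+b'\in Z'\,]\ge qq'-\eta. \tag{1}$$

Fix $H\ge1$ and put $\delta=\gamma/864$. Choose $k=O(\log(HK))$ such that
$$\eta:=H(2+\log_2K+6k)/2^k\le\delta/(4H^2).$$

We build networks $N_0,\dots,N_H$ with unlimited capacities and zero costs. Each $N_j$ has a root and a set $Y_j$ of exits. The network $N_0$ is a single node, which is both root and exit. For $j\ge1$, identify $Y_{j-1}$ with some $\mathbb F_2^\ell$, take a small-bias multiset $B$ of size $4^k$ in it, and let
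$$Y_j=\Omega\times B^3\times Y_{j-1}.$$
Then $|Y_j|=(4K\cdot64^k)^j$ is a power of two, and (1) holds with our $\eta$ on every level. For each $e\in\Omega$, give the sets $S\ni e$ distinct numbers $i(S,e)\in\{1,2,3\}$. The network $N_j$ has three parts.

1. A path of $\log_2K$ arcs with multiplier 2 leads from the root to a hub.
2. For every $S\in\mathcal S$, an arc with multiplier 1 leads from the hub to the root of a separate copy of $N_{j-1}$.
3. From each exit $z$ of copy $S$, a path of $\log_2(4|B|^3)$ arcs with multiplier 2 leads to a node $(S,z)$. This node has arcs with multiplier 1 to the $4|B|^3$ exits $(e,b_1,b_2,b_3,y)$ with $e\in S$ and $y+b_{i(S,e)}=z$.

All paths from the root to a given node have the same multiplier, so $N_j$ has unit gain. For an exit this multiplier is $|Y_j|$. In the next lemma the exits act as sinks, and $\psi(q)=q+q^2/6$.

**Lemma 1** *In a YES instance, one unit at the root of $N_j$ can be routed so that every exit receives exactly one unit. In a NO instance, if a flow of $t$ units from the root reaches a fraction $q$ of the exits, then*
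$$t\ge h_j\,\psi(q),\qquad\text{where } h_j=\tfrac12+\delta j.$$

**Proof**
Both claims hold for $j=0$. In a YES instance, send one unit from the hub into the copy of each set of the partition. By induction each exit $z$ of such a copy $S$ receives one unit. Let $(S,z)$ send one unit along each outgoing arc. Every element of $Y_j$ is then served by exactly one pair $(S,z)$.

Now consider a NO instance. We may assume $t\ge1$. Let $t_S$ units enter copy $S$ and reach the set $Z_S\subseteq Y_{j-1}$, of density $q_S$. Write $h=h_{j-1}$. Since $\sum_St_S=Kt$, induction gives, for uniform $e\in\Omega$,
$$t=\mathbb E_e\sum_{S\ni e}t_S\ \ge\ h\cdot\mathbb E_e\sum_{S\ni e}\psi(q_S). \tag{2}$$

Let $Q_e$ be the probability, over $b_1,b_2,b_3$ and $y$, that $y+b_{i(S,e)}\in Z_S$ for some $S\ni e$. Then $q\le\bar q:=\mathbb E_eQ_e$.

Fix $e$. Let $q_1\ge q_2\ge q_3$ be the densities belonging to its sets, padded with zeros, and let $P_e=q_1q_2+q_1q_3+q_2q_3$. By (1),
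$$Q_e\le q_1+(q_2-q_1q_2+\eta)+(q_3-q_1q_3+\eta)\le\sum_iq_i-\tfrac23P_e+2\eta .$$
Also $Q_e^2\le(\sum_i q_i)^2=\sum_iq_i^2+2P_e$. Together these give $\sum_i\psi(q_i)\ge\psi(Q_e)+P_e/3-2\eta$, so (2) yields
$$t\ge h\Big(\psi(\bar q)+\mathbb E_e\big[\tfrac16(Q_e-\bar q)^2+\tfrac13P_e\big]-2\eta\Big).$$

Consider the subfamily of sets with $q_S\ge\bar q/6$. If $e$ lies in none of them, then $Q_e\le\bar q/2$. If $e$ lies in at least two, then $P_e\ge\bar q^2/36$. In either case the term in square brackets is at least $\bar q^2/108$. At least a $\gamma$ fraction of the elements falls under one of these cases. Hence
$$t\ge h\psi(\bar q)+h\gamma\bar q^2/108-2\eta h. \tag{3}$$

If $h_j\psi(\bar q)\le1$, the claim follows from $t\ge1$. Otherwise $\psi(\bar q)>1/h_j\ge1/(2h)$. Since $\bar q\ge\frac67\psi(\bar q)$, we then have $\bar q^2\ge\psi(\bar q)/(4h)$. So the second term of (3) is at least $2\delta\psi(\bar q)$, while $2\eta h\le\delta/(2h)\le\delta\psi(\bar q)$ because $h\le H$. Thus $t\ge(h+\delta)\psi(\bar q)\ge h_j\psi(q)$.

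□

**Theorem 1** *Consider acyclic unit gain networks of capacity depth 1 with multipliers 1 and 2, zero costs, and a single source of supply 1.*

1. *For every constant $\alpha\ge 1$ it is NP-hard to distinguish networks with a valid flow from networks in which every flow has congestion greater than $\alpha$.*
2. *Unless $\mathrm{NP}\subseteq\bigcap_{\beta>0}\mathrm{RTIME}(2^{n^\beta})$, no randomized quasi-polynomial algorithm finds, with probability at least $1/2$, a flow of congestion $o(\log m/\log\log m)$ whenever a valid flow exists.*

**Proof**
Give the root of $N_H$ supply 1 and join every exit to a common sink by an arc of capacity and multiplier 1. In a YES instance there is a valid flow, which even meets all demands exactly. In a NO instance every flow delivers $|Y_H|$ units to at most $|Y_H|/(\delta H)$ exits, by Lemma 1. Its congestion is therefore at least $\delta H$.

The network has $2^H\le m\le(HK)^{O(H)}$ arcs and is constructed in time polynomial in $m$. Constant $H$ proves the first claim.

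For the second, fix $0<\beta<1$ and take $H=\lceil K^\beta\rceil$. Then $\log m=O(H\log K)$ and $\log\log m\ge\beta\log K$, so $\log m/\log\log m=O(H/\beta)$. For large $K$ the algorithm thus separates YES from NO instances. Its error is one-sided, since its output can be checked. If its running time is $2^{(\log m)^d}$, this takes time $2^{O(K^{2\beta d})}$. As $\beta$ is arbitrary, the claim follows.

□

## 3 Optimal solutions as forests

From now on we assume that a valid flow exists and that $0<\varepsilon\le1/10$.

Move the supply of every source $v$ to a new source of supply 1, joined to $v$ by an arc with multiplier $b(v)$, cost zero and unlimited capacity. This at most doubles $m$ and preserves unit gain and capacity depth. So there are at most $m$ sources, each with supply 1.

Among the optimal valid flows, let $f^*$ minimize $\sum_af^*_a$.

**Lemma 2** *There is a rooted forest whose vertices, called* units*, are labelled with arcs as follows.*

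1. *Each source has one root, labelled with an arc leaving it.*
2. *A unit labelled $a=(v,w)$ is a leaf if $w\in T$. Otherwise it has $\mu_a$ children, labelled with arcs leaving $w$.*
3. *Each arc $a$ occurs $f^*_a$ times, and the labels from a root to a leaf form a simple path.*

**Proof**
Grow the forest from the roots, using each label $a$ at most $f^*_a$ times. Whenever a unit at a node $w\notin T$ needs a label, the balance of $f^*$ at $w$ guarantees that one is left. The process ends with a flow that is at most $f^*$, and hence equal to it.

If a unit and a proper descendant had labels with the same tail, we could replace the subtree of the first by that of the second. This would contradict the choice of $f^*$.

□

For a unit $\tau$, let $f^\tau_a$ count the labels $a$ in its subtree.

By Lemma 2, OPT has polynomially many bits. We may therefore guess it within a factor 2 and scale the costs so that
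$$m/\varepsilon\le\mathrm{OPT}\le2m/\varepsilon. \tag{4}$$
One further guess is $\mathrm{OPT}=0$. In that case we delete all arcs of positive cost, and only the upper bound in (4) is needed. We run the algorithms for all guesses and keep the cheapest output that meets the stated congestion bound.

We write exponentials exactly. Evaluating them to polynomially many bits causes errors that are absorbed by the slack in our constants.

## 4 Recursive SSP Algorithm

In this section and the next, $N$ has unit gain. For $a=(v,w)$ put $\sigma_a=\sigma(v)$ and $U_a=\sigma_au_a$. We describe a flow $f$ by its *volume* $x_a=\sigma_af_a$ and write $c(x)=c(f)$.

If the label of a unit $\tau$ leaves $v$, then its volume $x^\tau$ is a weighted sum of simple paths from $v$ to $T$, of total weight $\sigma(v)$. Moreover $x^\tau\le U$.

The algorithm combines exponential arc lengths [2] with recursive greedy search [6]. Fix a source of volume $S$, an integer $J\ge1$ and a rate $0<\lambda<1/(2J)$. Put $s=S/2^J$. An arc $a\in C$ is *wide* if $U_a\ge2s$ and *thin* otherwise. When the algorithm has sent volume $x_a$ through $a$, the length of $a$ is
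$$\ell_a(x_a)=k_a+w_a\exp(\lambda x_a/U_a).$$
The constants $k_a,w_a\ge0$ are arbitrary, except that $w_a=0$ unless $a$ is wide. We write $\ell$ for the vector of current lengths.

The algorithm sends single units, or packets of units that travel together, along paths. Each such step *pays* the length of its path just before the step. Lengths are updated after every step.

**Algorithm 1** Route$(v)$, for one unit at a node $v\notin T$ with $\sigma(v)>s$

1. For every arc $a=(v',w)$ with $\mu_a\ge2$ or $w\in T$, make the following trial. All trials start from the same state.
   - Send the unit along a shortest $v$–$v'$ path of arcs with multiplier 1, followed by $a$.
   - If $w\notin T$ and $\sigma(w)>s$, call Route$(w)$ for each of the $\mu_a$ new units in turn.
   - If $w\notin T$ and $\sigma(w)\le s$, divide the new units into at most $2\sigma(v)/s$ packets, each of volume at most $2s$. Send them in turn along shortest paths from $w$ to $T$.
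2. The *height* of a packet is its payment. The height of a trial is its first payment plus the largest height of its calls or packets, if it has any. A trial that cannot be completed has infinite height.
3. Keep a trial of least height. Its height is the height of the call.

A call of finite height produces an integer flow of one unit from $v$. The volume of a unit at least halves in each recursive call, so the recursion has depth at most $J$. The whole algorithm needs $m^{O(J)}$ shortest path computations.

Define the *energy* spent in raising the volume from $x$ to $x'$ as $\sum_a\int_{x_a}^{x'_a}\ell_a(t)\,dt$.

**Lemma 3** *Consider a trial at $v$, or its first path together with some initial calls or packets. Let $h$ be the height of this part, and let $\ell,\ell'$ be the lengths before and after it.*

1. *Every arc used has $\ell'_a\le e^\lambda h$.*
2. *The energy spent is at most $e^\lambda\sigma(v)h$.*
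3. *For every $0\le y\le U$ we have $\langle\ell'-\ell,y\rangle\le2\lambda\sigma(v)h$.*

**Proof**
A step adds at most $U_a$ to the volume on a wide arc $a$. Indeed, a single unit adds $\sigma_a\le U_a$, and a packet adds at most $2s\le U_a$. So one step multiplies each length by at most $e^\lambda$. No payment exceeds $h$, which gives the first claim.

The energy of a step is at most $e^\lambda$ times its volume times its payment. The calls or packets of a trial have total volume at most $\sigma(v)$. By induction, the sum of volume times payment over all steps is therefore at most $\sigma(v)h$. This gives the second claim.

For a wide arc, $U_a(\ell'_a-\ell_a)$ is at most $\lambda$ times the energy spent on it. All other lengths are constant. Since $e^\lambda\le2$, the third claim follows.

□

The next lemma is the central step. It bounds the *longest* route of the algorithm by the *average* route of the optimum.

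**Lemma 4** *Let $\tau$ be a unit of the optimal forest whose label leaves $v$, where $s<\sigma(v)\le2^js$ and $j\le J$. If Route$(v)$ starts with lengths $\ell$, its height is at most*
$$\frac{1}{1-2\lambda j}\cdot\frac{\langle\ell,x^\tau\rangle}{\sigma(v)} .$$

**Proof**
We use induction on $j$. The subtree of $\tau$ begins with a path $P$ whose last arc $a=(v',w)$ is the first one with $\mu_a\ge2$ or $w\in T$. Consider the trial for $a$. Its first payment is some $p\le\ell(P)$. If $w\in T$, we are done.

Otherwise let $y$ be the sum of $x^{\tau'}$ over the $\mu_a$ children $\tau'$ at the end of $P$. Put
$$L=\frac{\langle\ell,y\rangle}{\sigma(v)},\qquad\theta=1-2\lambda(j-1),\qquad\bar h=\frac{p+L}{\theta-2\lambda}.$$
We show that the height of the trial never exceeds $\bar h$. This holds after the first path. Suppose it holds before some call or packet. By Lemma 3, the current lengths $\ell'$ satisfy
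$$\langle\ell',y\rangle/\sigma(v)\le L+2\lambda\bar h.$$

Since $\sigma(v)=\mu_a\sigma(w)$, the left side is the average of $\langle\ell',x^{\tau'}\rangle/\sigma(w)$ over the children $\tau'$. If $\sigma(w)>s$, apply the induction hypothesis to a child that is at most average. The same child may serve for several calls. The next call thus has height at most $(L+2\lambda\bar h)/\theta$.

If $\sigma(w)\le s$, which is always the case for $j=1$, the left side is an average of lengths of paths from $w$ to $T$. So the same bound holds for the next packet.

In both cases the height of the trial remains at most $(p+L+2\lambda\bar h)/\theta=\bar h$. Finally, $p+L\le\langle\ell,x^\tau\rangle/\sigma(v)$.

□

## 5 Several sources

With several sources, earlier ones could make all routes of a later one expensive. We prevent this by giving each source a list of flows, with small average load over all lists, and choosing from each list at random. W. Li [12] also turns a priced single-source routine into distributions and then combines them, in his case by resampling. For us it suffices to process the sources by increasing volume.

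Let the sources have volumes $S_1\le S_2\le\dots$, and let $x^{*i}$ be the volume of the optimal tree of source $i$. Let $D\ge1$ bound the capacity depth. Then
$$\sum_ix^{*i}\le U,\qquad\sum_{a\in C}x^{*i}_a\le DS_i. \tag{5}$$
Set
$$J=\lceil\log_2(4m/\varepsilon)\rceil,\qquad\lambda=\frac{\varepsilon}{16J},\qquad\kappa=\frac{4D}{\varepsilon},\qquad R=\lceil\kappa/\lambda\rceil .$$

For $a\in C$ we maintain two numbers. The first is $p_a=\exp(\lambda X_a/U_a)$, where $X$ is the volume committed so far. The second, $y_a$, records the average load of the lists and is initially zero.

For a flow $x$ of source $i$ define
$$z_a(x)=\frac{\exp(\lambda x_a/U_a)-1}{\lambda},\qquad \mathrm{val}(x)=c(x)+\sum_{a\in C}e^{y_a}z_a(x).$$
We call $x$ *admissible* if
$$\sum_{a\in C}p_aU_az_a(x)\le\kappa S_i \tag{6}$$
and
$$p_a\exp(\lambda x_a/U_a)\le\kappa\quad\text{for all }a\in C\text{ with }x_a>0. \tag{7}$$

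For $\omega\ge1$, let Route$_\omega$ denote Algorithm 1 at source $i$, started from volume zero, with $S=S_i$ and lengths
$$\ell_a(x_a)=\frac{c_a}{\sigma_a}+\begin{cases}\Big(\dfrac{e^{y_a}}{U_a}+\dfrac{2\omega p_a}{\kappa S_i}\Big)\exp(\lambda x_a/U_a)&a\text{ wide},\\[6pt] 2\omega/S_i&a\text{ thin},\\[2pt] 0&a\notin C.\end{cases}$$

**Lemma 5** *Suppose $\sum_{a\in C}p_ax^{*i}_a\le2DS_i$. Put $W=c(x^{*i})+\sum_{a\in C}e^{y_a}x^{*i}_a/U_a$, and let $\omega$ be the least power of two with $\omega\ge\max\{1,W\}$. Then Route$_\omega$ returns an admissible flow $x$ with $\mathrm{val}(x)\le(1+6\varepsilon)W+1$.*

**Proof**
Consider $\langle\ell,x^{*i}\rangle$ for the initial lengths. The terms with $p_a$ contribute at most $4D\omega/\kappa=\varepsilon\omega$. The thin arcs carry total volume at most $2sm\le\varepsilon S_i/2$, so their extra length contributes at most $\varepsilon\omega$. The remaining terms contribute at most $W$.

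Since $e^\lambda/(1-2\lambda J)\le1+\varepsilon$, Lemma 4 bounds the height $h$ by
$$e^\lambda S_ih\le(1+\varepsilon)(W+2\varepsilon\omega)<2\omega .$$
By Lemma 3, every arc used has final length less than $2\omega/S_i$. So no thin arc is used, and (7) holds. The energy spent is
$$\mathrm{val}(x)+\frac{2\omega}{\kappa S_i}\sum_{a\in C}p_aU_az_a(x)\ \le\ (1+\varepsilon)(W+2\varepsilon\omega)<2\omega .$$
This implies (6). With $\omega\le2W+1$ it also gives the bound on $\mathrm{val}(x)$.

□

**Algorithm 2** For the sources $i=1,2,\dots$ in turn:

1. Repeat the following round $R$ times.
   - Run Route$_\omega$ for every power of two $1\le\omega\le8m/\varepsilon$. Abort if no result is admissible.
   - Append an admissible result $x$ with least $\mathrm{val}(x)$ to the list of source $i$.
   - Increase every $y_a$ by $z_a(x)/(8R)$.
2. Choose one of the $R$ listed flows uniformly at random and add it to $X$.

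**Theorem 2** *Fix $\varepsilon>0$. Given a unit gain network of capacity depth at most $D$, where $D\ge1$, that has a valid flow, a randomized algorithm finds with probability at least $1-1/m$ a flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ and congestion*
$$O(\log m\cdot\log(D+1)).$$
*Its running time is $m^{O(\log m)}$ times a polynomial in the input length.*

**Proof**
By (7), every completed run of Algorithm 2 has congestion at most $\lambda^{-1}\ln\kappa$, which is the stated bound. It remains to show that a run is completed at low cost with sufficient probability.

Put $V_j=\sum_{a\in C}p_ax^{*j}_a/S_j$. Initially $V_j\le D$ by (5). For the analysis, stop the run before source $i$ if $V_j>2D$ for some $j\ge i$. Until then the hypothesis of Lemma 5 holds.

*The lists have small average load.* Let $\Psi=\sum_{a\in C}e^{y_a}$, and let $\bar c$ be the total cost of all listed flows divided by $R$. We claim that after each round
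$$\bar c+2\Psi\le(1+6\varepsilon)\mathrm{OPT}+5m. \tag{8}$$
This holds initially. Together with (4) it gives $\Psi\le2m/\varepsilon$. In the next round we thus have $W\le\mathrm{OPT}+\Psi\le4m/\varepsilon$, so the value $\omega$ of Lemma 5 is tried and the algorithm does not abort.

By (7), a listed flow has $z_a(x)\le\kappa/\lambda\le R$. Hence a round increases $\Psi$ by at most $\frac1{4R}\sum_ae^{y_a}z_a(x)$. Sum the bound of Lemma 5 over all rounds so far and divide by $R$. Since $y$ only increases and $\sum_ix^{*i}\le U$, we obtain
$$\bar c+4(\Psi-m)\le(1+6\varepsilon)(\mathrm{OPT}+\Psi)+m .$$
This proves (8). In particular $y_a\le\ln(2m/\varepsilon)\le J$.

*The run is rarely stopped.* Fix $j$. Committing a flow $x$ for a source $i<j$ increases $V_j$ by
$$\Delta_i=\frac{\lambda}{S_j}\sum_{a\in C}p_ax^{*j}_az_a(x)\le\lambda\kappa\frac{S_i}{S_j}\le\lambda\kappa ,$$
by (6) and the order of the sources. Put $\Delta_i=0$ after a stop. Let $\bar\Delta_i$ be the expectation of $\Delta_i$ given the earlier choices.

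The list of source $i$ is determined by the earlier choices, and the mean of $z_a$ over this list is eight times the increase of $y_a$. Bound each $p_a$ by its value at the start of the last source $i<j$ that is processed. At that time $V_j\le2D$. Hence, on every run,
$$\sum_{i<j}\bar\Delta_i\le\lambda\cdot8J\cdot2D=\varepsilon D\le D/4 .$$

Since $e^t\le1+2t$ on $[0,1]$, the partial products of $\exp\big((\Delta_i-2\bar\Delta_i)/(\lambda\kappa)\big)$ form a supermartingale. Therefore
$$\Pr\Big[\sum_{i<j}\Delta_i>D\Big]\le\exp\Big(-\frac{D}{2\lambda\kappa}\Big)=e^{-2J}\le\frac{\varepsilon}{4m}.$$
Summing over $j$, the run is stopped with probability at most $\varepsilon/4$.

*The cost is small.* The expected committed cost equals $\mathbb E\,\bar c$, which is at most $(1+11\varepsilon)\mathrm{OPT}$ by (8) and (4). By Markov's inequality the committed cost is at most $(1+20\varepsilon)\mathrm{OPT}$ with probability at least $3\varepsilon$. So with probability at least $2\varepsilon$ the run is completed within this cost. Repeat it $O(\varepsilon^{-1}\log m)$ times and rescale $\varepsilon$.

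□

Theorems 1 and 2 together locate the threshold.

**Corollary 1** *Assume $\mathrm{NP}\not\subseteq\bigcap_{\beta>0}\mathrm{RTIME}(2^{n^\beta})$, and consider unit gain networks that have a valid flow. For any constant bound $D\ge1$ on the capacity depth, randomized quasi-polynomial time achieves congestion $O(\log m)$ but not $o(\log m/\log\log m)$. For a polylogarithmic bound the same holds with $O(\log m\log\log m)$ in place of $O(\log m)$. Both statements remain true if only the multipliers 1 and 2 are allowed.*

## 6 Acceptable integer solutions in general networks

Without unit gain, one arc can carry units with very different numbers of descendants, and Lemma 3 is no longer available. We therefore bound only the total price. The remaining obstacle is that the optimal forest may be exponentially large. We show that all but polynomially many of its units can be treated fractionally.

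Write $\mathbf 1_v$ for the unit vector of a node $v$, with $\mathbf 1_v=0$ for $v\in T$, and $\chi^a$ for the unit vector of an arc $a$.

**Definition 2** *A set $Z\subseteq A$ is* light *if for every $a=(v,w)\in Z$ there is a real vector $g^a\ge\chi^a$, supported on $Z$, with $\partial g^a=\mathbf 1_v$, $g^a\le u/m$ and $c(g^a)\le1$.*

Start with $Z=A$ and repeatedly delete an arc whose linear system is infeasible. No arc of a light set is ever deleted. So we obtain in polynomial time a light set $Z$ that contains every other light set.

**Lemma 6** *Let $g\ge0$ be rational, integral outside $Z$, and satisfy $\partial g=b$. Then a flow $f\le g+u$ with $c(f)\le c(g)+m$ can be found in polynomial time.*

**Proof**
Put $G=g+\sum_{a\in Z}(g^a-\chi^a)$ and $F=\lceil G\rceil$. The term for $a=(v,w)$ adds $\mu_a\mathbf 1_w$ to $\partial G$, and rounding up on $a$ subtracts at most this amount. Thus $\partial F\ge b$. Also $F\le g+\sum_{a\in Z}g^a$, so it suffices to find a flow $f\le F$.

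First cancel in $F$ all cycles of arcs with multiplier 1. This leaves $\partial F$ unchanged. Start from $f=0$. Since $\partial F\ge b$, a node with positive excess $b(v)-\partial f(v)$ has an outgoing arc with $f_a<F_a$. Push as much of the excess as fits along this arc and continue from its head. End this run of pushes when an arc becomes saturated or a sink is reached. Repeat until no excess is left.

Until the last push of a run, the amount pushed never decreases and at least doubles every $|V|$ steps. So a run has polynomial length. At most $m$ runs saturate an arc, and every other run reduces the number of nodes with excess.

□

Call a unit $\tau$ of the optimal forest *heavy* if it is a root, or $f^\tau\not\le u/m$, or $c(f^\tau)>1$. Ancestors of heavy units are heavy. The labels of the other units form a light set, as the vectors $f^\tau$ show, and so they lie in $Z$.

The heavy units without heavy children have disjoint subtrees. There are at most $m+m^2+2m/\varepsilon$ of them, and each has depth less than $m$. So there are at most $M=\lceil4m^3/\varepsilon\rceil$ heavy units.

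The *brick* of a heavy unit labelled $a$ is $\chi^a+\sum f^{\tau'}$, summed over its children $\tau'$ that are not heavy. The bricks add up to $f^*$. Make the trees of heavy units binary by inserting auxiliary vertices with brick zero, and give every root a dangling edge. There are at most $2M$ vertices.

A *piece* is a single vertex, or a connected vertex set with at most two boundary edges. Let $g^P$ be the sum of the bricks in a piece $P$. Every edge stands for a number of heavy units at one node of $N$, and the contributions of inner edges cancel in $\partial g^P$. Hence $\partial g^P$ belongs to the set $\mathcal B$ of integer vectors with at most three nonzero entries, each at most $M$ in absolute value. The size of $\mathcal B$ is polynomial in $m/\varepsilon$.

We decompose pieces in the standard way and group several rounds into one, as in [7, 8].

**Lemma 7** *For every integer $r\ge1$, a piece with at most $2^{rj}$ vertices, $j\ge1$, can be partitioned into at most $7^r$ pieces with at most $2^{r(j-1)}$ vertices each.*

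**Proof**
Let $P$ be a piece with more than one vertex, whose boundary edges attach at $p_1$ and $p_2$, possibly equal. Remove a centroid $p_0$ of $P$ and the median of $p_0,p_1,p_2$. At most five components remain. Each has at most $|P|/2$ vertices and at most two boundary edges. With the removed vertices this gives at most seven pieces. Repeat $r$ times.

□

Let $J=\lceil\log_2(2M)/r\rceil$, $\lambda=1/(4J+4)$ and $\theta_j=\frac12-j\lambda$. For the vector $g$ built so far, put
$$\Phi(g)=\frac1\lambda\sum_{a\in C}\exp(\lambda g_a/u_a),\qquad\ell(g)=\nabla\Phi(g).$$
For $g'\ge g$ and $0\le y\le u$ we have
$$\langle\ell(g')-\ell(g),y\rangle\le\lambda\big(\Phi(g')-\Phi(g)\big). \tag{9}$$

The next procedure either fails or adds to $g$ a vector $d\ge0$ that is integral outside $Z$ and satisfies $\partial d=\beta$. We write $\Delta\Phi=\Phi(g+d)-\Phi(g)$.

**Algorithm 3** Build$(\beta,j)$

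1. If $j=0$, minimize $\langle c+\ell(g),d\rangle$ subject to $\partial d=\beta$ and $0\le d\le u$, where outside $Z$ the vector $d$ is zero except for at most one entry 1. This takes at most $m+1$ linear programs.
2. If $j\ge1$, try every sequence $\beta_1,\dots,\beta_t\in\mathcal B$ with $t\le7^r$ and sum $\beta$, calling Build$(\beta_i,j-1)$ for $i=1,\dots,t$ in turn. Keep a successful trial that minimizes $c(d)+\theta_j\Delta\Phi$.

**Lemma 8** *Let $P$ be a piece with at most $2^{rj}$ vertices, $j\le J$. Started from any $g\ge 0$, Build$(\partial g^P,j)$ succeeds, and*
$$c(d)+\theta_j\Delta\Phi\le c(g^P)+\langle\ell(g),g^P\rangle .$$

**Proof**
For $j=0$ the brick $g^P$ is feasible for one of the linear programs. Moreover $d\le u$ implies $\Delta\Phi\le2\langle\ell(g),d\rangle$. This proves the claim.

For $j\ge1$ consider the trial given by the partition of Lemma 7. Add the inequalities for its calls. Since $\ell$ only increases and $g^P\le u$, inequality (9) gives
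$$c(d)+\theta_{j-1}\Delta\Phi\le c(g^P)+\langle\ell(g+d),g^P\rangle\le c(g^P)+\langle\ell(g),g^P\rangle+\lambda\Delta\Phi .$$
This is the claim for that trial, and the trial kept is no worse.

□

**Theorem 3** *Fix $\varepsilon>0$. Given any network with positive integral multipliers and nonnegative costs that has a valid flow, a deterministic algorithm finds a flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ and congestion $O(\log^2m/\log\log m)$. Its running time is $m^{O(\log^2m)}$ times a polynomial in the input length.*

**Proof**
Start from $g=0$ and call Build$(\mathbf 1_v,J)$ for each source $v$ in turn. The heavy tree of each source is a piece, and their bricks add up to $f^*\le u$. Adding the inequalities of Lemma 8 and using (9) once more gives
$$c(g)+\tfrac14\big(\Phi(g)-\Phi(0)\big)\le\mathrm{OPT}+\langle\ell(0),f^*\rangle\le\mathrm{OPT}+m ,$$
because $\theta_J-\lambda=\frac14$. Hence $\lambda\Phi(g)\le\mathrm{OPT}+2m\le3m/\varepsilon$, and so $g_a\le\lambda^{-1}\ln(3m/\varepsilon)\,u_a$ for every $a\in C$.

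Lemma 6 now yields a flow of cost at most $\mathrm{OPT}+2m\le(1+2\varepsilon)\mathrm{OPT}$ and congestion at most $(4J+4)\ln(3m/\varepsilon)+1$. The number of linear programs solved is $(m/\varepsilon)^{O(7^rJ)}$. Choose $r=\max\{1,\lceil\log_7\log_2m\rceil\}$, so that $J=O(\log m/\log\log m)$, and rescale $\varepsilon$.

□

We do not know whether congestion $(\log m)^{1+o(1)}$ is achievable in all networks. Theorem 2 uses unit gain to compare the volumes of different units on one arc. It uses small capacity depth to bound the initial length of the optimal routes. Removing either assumption remains open.
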